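# Minimax Learning Rates for Physics-Informed Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $u^*$ in a reproducing kernel Hilbert space is to be learned from $n$ noisy values of $u^*$ and $m$ noisy values of $Du^*$, where $D$ is a linear differential operator. Brogat-Motte, Bona-Pellissier, Meanti and Rosasco proved two-regime rates for this problem under a value-derivative capacity decomposition, and asked whether these rates are minimax optimal. We show that in general they are not, and we determine the minimax rate under their capacity assumption, up to constants, for all $n$ and $m$. It has three regimes and is attained by their estimator with a different tuning. When the oracle rate is parametric, the number of differential observations needed to reach it is the square root of the earlier threshold. The matching bounds also cover noiseless and misspecified constraints. In the norm that controls both $u$ and $Du$, we prove that the estimator can be polynomially suboptimal for every choice of its parameters, and that one refitting step makes it optimal.

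## 1 Introduction

Measured derivatives and known differential equations can replace part of the labels in a regression problem. To decide how much of each kind of data to collect, one needs to know the smallest error achievable with $n$ value observations and $m$ differential observations.

Brogat-Motte et al. [1] studied this question for the physics-informed kernel estimator PIKS. They describe a problem by two exponents. The exponent $\alpha$ measures the size of the component of the model that $D$ does not see, and $r$ measures how hard it is to recover the remaining component through $D$. Up to logarithms, their bound on the squared prediction error is

$$
n^{-\frac1{1+\alpha}}+n^{-\frac12}m^{-\frac{1-r}4},
\qquad\text{which saturates at}\qquad
m_{\rm crit}=n^{\frac{2(1-\alpha)}{(1+\alpha)(1-r)}}. \tag{1}
$$

They left minimax optimality and misspecified constraints open. We prove that, under the same assumptions, the minimax squared error is of order

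$$
n^{-\frac1{1+\alpha}}+\min\Big\{n^{-\frac{2-r}{3-r}},\; n^{-\frac r{1+r}}m^{-\frac{1-r}{1+r}}\Big\}. \tag{2}
$$

For instance, if $\alpha=0$, $r=1/2$ and $m=n^2$, then (1) is $n^{-3/4}$ and (2) is $n^{-1}$.

The paper contains four results.

- **A sharper finite-sample bound** (Theorem 3.1). The effect of differential noise on prediction is controlled by the smaller of two effective dimensions. The bound in expectation holds for all tuning parameters, has no logarithms, and requires only finite noise variance.
- **The minimax prediction rate** (Theorem 3.2). Upper and lower bounds match jointly in $n$, $m$, the two noise levels and the error in the physical model. The lower bound holds for every operator $D$ of positive order.
- **Simultaneous optimality** (Theorem 3.3). A refitted estimator attains the minimax rates for $u^*$ and for $Du^*$ at once.
- **The exact rate of a single fit in the stronger norm** (Theorem 3.4). This rate improves on [1], but it can be polynomially slower than the minimax rate.

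### 1.1 Related work

**Settings.** Regression from linear functionals goes back to spline theory [3]. Hall and Yatchew [4] and Dai and Chien [5] showed that derivative data accelerate estimation in specific smoothness classes. Our setting is that of [1], where the kernel and the input distributions are arbitrary apart from trace conditions.

**Methods.** Penalizing a sampled differential residual is the principle of physics-informed neural networks [6]. PIKS [2] is the kernel counterpart, and we use the weighted form from [1]. Our refitting step looks for one function close to two pilot estimates. Bickel and Ritov [15] used a related idea to build estimators that are optimal for several losses.

**Theory.** Doumèche et al. [7] analyzed a differential penalty imposed on the whole domain. For such a penalty and an imperfect law, Doumèche [8] found minimax rates over Sobolev classes for elliptic and hyperbolic equations, and Gogolashvili [9] did so under a common eigenbasis with polynomial spectra. These works correspond to $m=\infty$. In particular, [8, Proposition 4.4] is a counterpart of our bound (4) in that case. Leroux et al. [10] separate the two sample sizes, but for noiseless, actively chosen observations and under a different assumption. For $D=0$ the optimal rates are classical [11]. Pathak, Wainwright and Xiao [12] give a variational formula for the minimax risk over an ellipsoid, for a given law of random linear observations with Gaussian noise. None of these works determines the rate under the capacity decomposition.

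Our upper bounds adapt the exchangeability argument of Mourtada and Rosasco [13] to two samples, and Lemma A.1 is an operator version of their trace inequality (see also [12]). Lemma A.3 is a leave-one-out bound in the style of [14]. The lower bounds use Assouad's method [16].

## 2 Physics-informed kernel regression

### 2.1 Problem setup

Let $\mathcal X\subset\mathbb R^d$ be open and nonempty. The upper bounds apply equally on a torus. We observe two independent i.i.d. samples

$$
y_i=u^*(x_i)+\varepsilon_i,\quad x_i\sim\rho,\quad i\le n,
\qquad
d_j=Du^*(z_j)+\Delta(z_j)+\xi_j,\quad z_j\sim\rho_D,\quad j\le m.
$$

The unknown function $\Delta$ is the error in the physical model, and [1] treats $\Delta=0$. All rates below concern the *squared* errors

$$
\mathcal E_V(u)=\|u-u^*\|^2_{L^2(\rho)},\qquad \mathcal E_D(u)=\|Du-Du^*\|^2_{L^2(\rho_D)}.
$$

### 2.2 Physics-informed kernel estimator

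Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$, with norm $\|\cdot\|$. For $\lambda,\gamma>0$, PIKS is

$$
\hat u_{\lambda,\gamma}=\operatorname*{argmin}_{u\in\mathcal H}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac\gamma m\sum_{j=1}^m(Du(z_j)-d_j)^2+\lambda\|u\|^2 .
$$

Computing it requires solving one linear system of size $n+m$.

## 3 Main results

We list the assumptions in Section 3.1 and give the finite-sample bound in Section 3.2. Section 3.3 treats the prediction error, and Section 3.4 treats the two errors together. All proofs are in Appendix A.

### 3.1 Assumptions

Fix constants $\kappa,R,K\ge1$.

**Assumption 1 (Operator and kernel).** The operator $D=\sum_{|\nu|\le s}c_\nu\partial^\nu$ has real constant coefficients and order exactly $s\ge1$. The kernel is of class $C^{s,s}$.

Then $u(x)=\langle u,\phi(x)\rangle$ and $Du(z)=\langle u,D\phi(z)\rangle$, where $\phi(x)=k(x,\cdot)$. Put $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$ and $\Sigma_D=\mathbb E[D\phi(z)\otimes D\phi(z)]$.

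**Assumption 2 (Boundedness and attainability).** Almost surely, $\|\phi(x)\|\le\kappa$ and $\|D\phi(z)\|\le\kappa$. Moreover $u^*\in\mathcal H$ and $\|u^*\|\le R$.

**Assumption 3 (Noise and model error).** Given their inputs, $\varepsilon_i$ and $\xi_j$ are centered, with variances at most $\sigma_V^2$ and $\sigma_D^2$. Moreover $\|\Delta\|_{L^2(\rho_D)}\le\eta$.

After rescaling the outputs, we may take $\sigma_V\in(0,1]$ and $\sigma_D,\eta\in[0,1]$. A known equation enforced at $m$ random points corresponds to $\sigma_D=0$. We write

$$
v=\sigma_V^2/n,\qquad w=\sigma_D^2/m,\qquad h=\max\{1/m,\eta^2\}.
$$

**Assumption 4 (Capacity decomposition).** There are operators $\Sigma_1,\Sigma_2\succeq0$ with $\Sigma=\Sigma_1+\Sigma_2$, and exponents $\alpha,r\in[0,1]$ and $\beta\in(0,1]$, such that for all $t\in(0,1]$,

$$
\operatorname{Tr}\big(\Sigma_1(\Sigma_1+t)^{-1}\big)\le Kt^{-\alpha},\quad
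\operatorname{Tr}\big(\Sigma_2(\Sigma_D+t)^{-1}\big)\le Kt^{-r},\quad
\operatorname{Tr}\big(\Sigma_D(\Sigma_D+t)^{-1}\big)\le Kt^{-\beta}. \tag{3}
$$

The first two inequalities are Assumption 6 of [1]. The third is automatic for $\beta=1$ and $K\ge\kappa^2$, so the setting of [1] is covered by $\beta=1$, $\eta=0$. The operators need not commute.

For given $\mathcal X$, $D$ and numerical parameters, let $\mathcal P$ be the class of all problems (kernel, input distributions, target, model error and noise laws) that satisfy Assumptions 1–4. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa,R,K$. They hide no logarithms.

### 3.2 Finite-sample bounds

With $A=\Sigma+\gamma\Sigma_D+\lambda I$, define as in [1]

$$
\mathcal B=\|A^{-1/2}u^*\|,\qquad \mathcal N_V^2=\operatorname{Tr}(\Sigma A^{-1}),\qquad \mathcal N_D^2=\operatorname{Tr}(\Sigma_DA^{-1}).
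$$

We also set

$$
\mathcal M^2=\min\{\mathcal N_V^2,\gamma\mathcal N_D^2\},\qquad
\theta=1+\frac{\kappa^2}\lambda\max\Big\{\frac1n,\frac\gamma m\Big\}.
$$

**Theorem 3.1 (Finite-sample bounds for PIKS).** *Let Assumptions 1–3 hold, and let $\hat u=\hat u_{\lambda,\gamma}$.*

*(a) For all $\lambda,\gamma>0$,*

$$
\mathbb E\,\mathcal E_V(\hat u)\le8\theta^3\big[\lambda^2\mathcal B^2+\gamma\eta^2+v\,\mathcal N_V^2+\gamma w\,\mathcal M^2\big], \tag{4}
$$

$$
\gamma\,\mathbb E\,\mathcal E_D(\hat u)\le8\theta^3\big[\lambda^2\mathcal B^2+\gamma\eta^2+v\,\mathcal M^2+\gamma^2w\,\mathcal N_D^2\big]. \tag{5}
$$

*(b) Suppose that $\eta=0$ and that the noises are conditionally sub-Gaussian with parameters $\sigma_V,\sigma_D$. Let $\delta\in(0,1/5)$ and $L=\log(1/\delta)$. If $\lambda\ge\frac{9\kappa^2}n\log\frac n\delta$ and $\frac\lambda\gamma\ge\frac{9\kappa^2}m\log\frac m\delta$, then with probability at least $1-5\delta$,*

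$$
\mathcal E_V(\hat u)^{1/2}\le3\lambda\mathcal B+11\sqrt L\left[\frac{\sigma_V\mathcal N_V}{\sqrt n}+\frac{\sigma_D}{\sqrt m}\min\Big\{\sqrt\gamma\,\mathcal N_V,\ \gamma\mathcal N_D+\gamma\kappa\sqrt{\tfrac L{\lambda m}}\Big\}\right]. \tag{6}
$$

*Sketch of proof.* Let $\hat A$ be the empirical version of $A$. Given the inputs, the differential noise contributes a covariance of at most $\gamma w\hat A^{-1}(\gamma\hat\Sigma_D)\hat A^{-1}\preceq\gamma w\hat A^{-1}$. We take its trace against $\Sigma$ and use $\mathbb E\hat A^{-1}\preceq\theta A^{-1}$. The other terms are controlled by adding one independent input and using exchangeability. ∎

The second entry of the minimum in (6) gives back [1, Theorem 3.1], up to the values of the constants. The improvement comes from the first entry. The argument in [1] in effect bounds $\mathcal E_V+\gamma\mathcal E_D$, which forces $\gamma$ to be small. In (4) and (6), $\gamma$ can be raised to the inverse-variance weight $v/w$ at the cost of a constant factor in the variance term $v\mathcal N_V^2$.

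### 3.3 Optimal acceleration from differential information

Let $\bar\alpha=\beta/(1+\beta-r)$ and, with the convention $0^0=1$,

$$
\Psi_V=\frac1n+v^{\frac1{1+\alpha}}+\min\Big\{v^{\frac1{1+\bar\alpha}},\ \big(vh^{1-r}\big)^{\frac12}+\big(v^rw^{1-r}\big)^{\frac1{1+r}}\Big\}.
$$

**Theorem 3.2 (Minimax prediction rate).** *For all $n,m\ge1$,*

$$
\inf_{\hat u}\sup_{\mathcal P}\mathbb E\,\mathcal E_V(\hat u)\asymp\Psi_V ,
$$

*where the infimum is over all estimators. More precisely:*

*(a) PIKS with $\lambda=\Psi_V$ and $\gamma=\min\{\Psi_V/h,\,v/w\}$, where $v/0=\infty$, attains this rate. Under the noise conditions of Theorem 3.1(b), with $\eta=0$, multiplying $\lambda$ by $9\kappa^2\log\frac{n+m}\delta$ gives $\mathcal E_V\lesssim\Psi_V\log\frac{n+m}\delta$ with probability at least $1-5\delta$.*

*(b) For every $\mathcal X$ and $D$, the lower bound holds with one fixed $C^\infty$ kernel, outputs bounded by $2$, and a distribution $\rho=\rho_D$ known to the estimator.*

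*(c) For fixed exponents and fixed $\sigma_V,\sigma_D,\eta$, this distribution can be chosen independently of $n$ and $m$. The lower bound then becomes $c\,\Psi_V/\log^p(2+n+m)$, with $c,p>0$ independent of $n,m$.*

To compare with [1], take $\beta=\sigma_V=\sigma_D=1$, $\eta=0$ and $r<1$. Then $\Psi_V$ is of the order of (2). If $\alpha\ge1/(2-r)$, the oracle rate $n^{-1/(1+\alpha)}$ holds for every $m$. Otherwise, put

$$
m_\star=n^{\frac{1-\alpha r}{(1+\alpha)(1-r)}}.
$$

There are then three regimes.

- *Value-limited regime* ($m\le n^{2/(3-r)}$). The rate is $n^{-(2-r)/(3-r)}$. Differential data do not help in the worst case. The rate is nevertheless faster than $n^{-1/2}$, because the capacity decomposition itself constrains the spectrum of $\Sigma_2$.
- *Differential-limited regime* ($n^{2/(3-r)}\le m\le m_\star$). The rate is $n^{-r/(1+r)}m^{-(1-r)/(1+r)}$.
- *Saturation regime* ($m\ge m_\star$). The rate is $n^{-1/(1+\alpha)}$. The threshold $m_\star$ is polynomially smaller than $m_{\rm crit}$, and equals $\sqrt{m_{\rm crit}}$ when $\alpha=0$.

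The second term of (1) is a weighted geometric mean of the two entries of the minimum in (2):

$$
n^{-\frac12}m^{-\frac{1-r}4}=\Big(n^{-\frac{2-r}{3-r}}\Big)^{\frac{3-r}4}\Big(n^{-\frac r{1+r}}m^{-\frac{1-r}{1+r}}\Big)^{\frac{1+r}4}.
$$

Hence, along $m=n^\vartheta\ll m_{\rm crit}$, the bound (1) is polynomially suboptimal for every $\vartheta\ne2/(3-r)$.

The theorem also describes other kinds of physical information, still for $\alpha<1/(2-r)$. With a noiseless constraint, saturation occurs at $m\asymp\sqrt{m_{\rm crit}}$. With a misspecified constraint and $m$ beyond the threshold, the oracle rate is preserved if and only if $\eta^2=O(m_{\rm crit}^{-1/2})$.

### 3.4 Learning rates in physically consistent norms

Let

$$
\Psi_D=h+w^{\frac1{1+\beta}}.
$$

The best tunings for $\mathcal E_V$ and for $\mathcal E_D$ differ, so we combine two fits. For $n,m\ge2$, split each sample into two halves of equal size, discarding a point if necessary. In the following two steps, $\Psi_V$ and $\Psi_D$ are evaluated at the halved sizes, which changes them by a factor of at most $3$.

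1. On the first halves, compute PIKS twice: $\hat u_V$ with the tuning of Theorem 3.2(a), and $\hat u_D$ with $\lambda=1$, $\gamma=1/\Psi_D$.
2. On the inputs of the second halves, compute PIKS with labels $\hat u_V(x_i)$ and $D\hat u_D(z_j)$, using $\lambda=\Psi_V$ and $\gamma=\Psi_V/\Psi_D$. Call the result $\tilde u$.

This procedure does not use $\rho$, $\rho_D$ or the decomposition of $\Sigma$.

**Theorem 3.3 (Simultaneous minimax rates).** *Uniformly over $\mathcal P$,*

$$
\mathbb E\,\mathcal E_V(\tilde u)\lesssim\Psi_V\qquad\text{and}\qquad\mathbb E\,\mathcal E_D(\tilde u)\lesssim\Psi_D .
$$

*Every estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E_D\gtrsim\Psi_D$, and parts (b) and (c) of Theorem 3.2 apply to this lower bound as well. In particular, the minimax rate for $\mathcal E_V+\mathcal E_D$ is $\Psi_V+\Psi_D$.*

A single fit cannot replace this procedure.

**Theorem 3.4 (Exact rate of a single fit).** *Let $\beta=\sigma_V=\sigma_D=1$ and $\eta=0$. Then*

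$$
\inf_{\lambda,\gamma>0}\sup_{\mathcal P}\mathbb E\big[\mathcal E_V(\hat u_{\lambda,\gamma})+\mathcal E_D(\hat u_{\lambda,\gamma})\big]\asymp\Phi:=n^{-\frac1{1+\alpha}}+m^{-\frac12}+\big(nm^{1-r}\big)^{-\frac1{3-r}}.
$$

*If $\alpha<r<1$ and $m=n^\vartheta$, then $\Phi$ is polynomially larger than $\Psi_V+\Psi_D$ on the nonempty interval*

$$
\frac2{1+r}<\vartheta<\frac{2-r-\alpha}{(1+\alpha)(1-r)}.
$$

For $\alpha=0$, $r=1/2$ and $m=n^2$, the bound of [1] on $\mathcal E_V+\mathcal E_D$ is $n^{-3/4}$. The best single fit has rate $n^{-4/5}$, and the refitted estimator has the minimax rate $n^{-1}$.

## 4 Examples

We revisit the two examples of [1], with uniform inputs, unit noise levels and $\eta=0$. The statements here are upper bounds, since a particular problem may be easier than the worst member of $\mathcal P$.

### 4.1 Example 1: Sobolev spaces on the torus

Let $\mathcal H=H^q(\mathbb T^d)$ with $q>d/2+2$, and let $D=\sum_{i\in S}\partial_i^2$ with $S\neq\emptyset$. By [1, Proposition 4.1], one may take $\alpha=(d-|S|)/(2q)$ and $r=d/(2q)$. The eigenvalue of $\Sigma_D$ at frequency $\ell\in\mathbb Z^d$ is $O((1+|\ell|^2)^{2-q})$, so $\beta=d/(2q-4)$ is admissible.

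For the full Laplacian, the prediction error is $O(1/n)$ once $m\ge n^{2q/(2q-d)}$, whereas (1) requires $m\ge n^{4q/(2q-d)}$. For every $S$, the refitted estimator has $\mathbb E\,\mathcal E_D=O(m^{-(2q-4)/(2q-4+d)})$, which improves on $m^{-1/2}$.

### 4.2 Example 2: Gradients on a bounded domain

Let $\mathcal H=H^q(\mathcal X)$ on a bounded connected Lipschitz domain, with $q>d/2+1$ and $D=\nabla$. Appendix A.7 covers vector-valued operators. By [1, Proposition 4.2] and its proof, $\alpha=0$ and $r=\beta=d/(2q-2)$ are admissible.

The parametric rate is reached once $m\ge n^{(2q-2)/(2q-2-d)}$. This exponent tends to $1$ as $q\to\infty$, while the threshold in (1) always exceeds $n^2$.

## 5 Conclusion and research directions

The capacity decomposition determines the minimax rates for $u^*$ and $Du^*$ up to constants, for noisy, noiseless and misspecified differential data. PIKS is optimal for each error separately, and refitting makes it optimal for both. Our tunings use the exponents and the noise levels, and we have not studied adaptation to them. Our hard instances have discrete input distributions, so further conditions on the kernel and the inputs may allow faster rates. Nonlinear operators are not covered.

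## A Proofs

Sections A.1–A.3 prove Theorem 3.1. Sections A.4 and A.5 prove the upper and lower bounds of Theorems 3.2 and 3.3. Section A.6 proves Theorem 3.4.

### A.1 Closed form and error decomposition

Index the two samples by $a\in\{V,D\}$, with the following notation.

| | size $n_a$ | features $g_{a,i}$ | noises $e_{a,i}$ | covariance $C_a$ | noise scale $s_a$ | $T_a=\operatorname{Tr}(C_aA^{-1})$ |
|---|---|---|---|---|---|---|
| $V$ | $n$ | $\phi(x_i)$ | $\varepsilon_i$ | $\Sigma$ | $v$ | $\mathcal N_V^2$ |
| $D$ | $m$ | $\sqrt\gamma D\phi(z_i)$ | $\sqrt\gamma\xi_i$ | $\gamma\Sigma_D$ | $\gamma w$ | $\gamma\mathcal N_D^2$ |

Let

$$
\hat C_a=\frac1{n_a}\sum_ig_{a,i}\otimes g_{a,i},\qquad \hat A=\hat C_V+\hat C_D+\lambda I,\qquad \zeta_a=\frac1{n_a}\sum_ie_{a,i}g_{a,i}.
$$

By the definition of $\theta$, we have $\|g_{a,i}\|^2/n_a\le(\theta-1)\lambda$. The normal equation gives

$$
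\hat u-u^*=-\lambda\hat A^{-1}u^*+u_\Delta+\hat A^{-1}\zeta_V+\hat A^{-1}\zeta_D, \tag{7}
$$

where $u_\Delta$ is PIKS computed with value labels $0$ and differential labels $\Delta(z_j)$. Given all inputs, $\zeta_V$ and $\zeta_D$ are independent and centered, and $\zeta_b$ has covariance at most $s_b\hat C_b$. Finally, $\|C_a^{1/2}(\hat u-u^*)\|^2$ equals $\mathcal E_V(\hat u)$ for $a=V$ and $\gamma\mathcal E_D(\hat u)$ for $a=D$.

### A.2 Bounds for the terms of the decomposition

**Lemma A.1 (Expected resolvent).** *Let $B\succeq\lambda I$ be deterministic, and let $X_1,\dots,X_p$ be independent with $0\preceq X_i\preceq(\theta-1)\lambda I$. Then*

$$
\mathbb E\Big(B+\sum_iX_i\Big)^{-1}\preceq\Big(B+\theta^{-1}\sum_i\mathbb EX_i\Big)^{-1}\preceq\theta\Big(B+\sum_i\mathbb EX_i\Big)^{-1}.
$$

*Proof.* For $p=1$, put $Y=B^{-1/2}X_1B^{-1/2}$, so that $0\preceq Y\preceq(\theta-1)I$. Since $(1+y)^{-1}\le1-y/\theta$ on $[0,\theta-1]$,

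$$
\mathbb E(I+Y)^{-1}\preceq I-\theta^{-1}\mathbb EY\preceq(I+\theta^{-1}\mathbb EY)^{-1}.
$$

Conjugating by $B^{-1/2}$ gives the first inequality. For general $p$, replace the $X_i$ by $\theta^{-1}\mathbb EX_i$ one at a time, conditioning on the others. At each step, $B$ plus the other summands is at least $\lambda I$, so the case $p=1$ applies. The second inequality follows from $B\succeq\theta^{-1}B$. ∎

**Lemma A.2 (Resolvent moments).** *Let $\mathbb E_a$ denote expectation over the inputs of sample $a$, with the other sample fixed. Then*

1. $\mathbb E\hat A^{-1}\preceq\theta A^{-1}$;
2. $\mathbb E_a[\hat A^{-1}C_a\hat A^{-1}]\preceq\theta^2\,\mathbb E_a\hat A^{-1}$;
3. $\mathbb E\operatorname{Tr}(\hat A^{-1}\hat C_b)\le\theta T_b$.

*Proof.* Item 1 is Lemma A.1 with $B=\lambda I$.

For item 2, draw another independent feature $g=g_{a,0}$, include it in $\mathbb E_a$, and put $\hat A_+=\hat A+g\otimes g/n_a$. Then

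$$
\hat A^{-1}g=\big(1+\langle g,\hat A^{-1}g\rangle/n_a\big)\hat A_+^{-1}g,
$$

and the scalar factor lies in $[1,\theta]$. The operator $\hat A_+$ is a symmetric function of $g_{a,0},\dots,g_{a,n_a}$. Therefore

$$
\mathbb E_a[\hat A^{-1}C_a\hat A^{-1}]
\preceq\theta^2\,\mathbb E_a\Big[\hat A_+^{-1}\Big(\frac1{n_a+1}\sum_{i=0}^{n_a}g_{a,i}\otimes g_{a,i}\Big)\hat A_+^{-1}\Big]
\preceq\theta^2\,\mathbb E_a\hat A_+^{-1}\preceq\theta^2\,\mathbb E_a\hat A^{-1}.
$$

For item 3, let $a\ne b$, $B=C_a+\lambda I$ and $Y=B^{-1/2}\hat C_bB^{-1/2}$. Lemma A.1, applied conditionally on sample $b$, gives

$$
\mathbb E_a\operatorname{Tr}(\hat A^{-1}\hat C_b)\le\theta\operatorname{Tr}\big((B+\hat C_b)^{-1}\hat C_b\big)=\theta\operatorname{Tr}\big(I-(I+Y)^{-1}\big).
$$

By operator convexity of the inverse, the expectation of the right side is at most $\theta\operatorname{Tr}(I-(I+\mathbb EY)^{-1})=\theta T_b$. ∎

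**Lemma A.3 (Fitting deterministic labels).** *Fix $f_V\in L^2(\rho)$ and $f_D\in L^2(\rho_D)$, and let $\bar u$ be PIKS with labels $f_V(x_i)$ and $f_D(z_j)$. Put*

$$
J(u)=\|u-f_V\|^2_{L^2(\rho)}+\gamma\|Du-f_D\|^2_{L^2(\rho_D)}+\lambda\|u\|^2.
$$

*For every $u\in\mathcal H$, both $\mathbb E\|\bar u-f_V\|^2_{L^2(\rho)}$ and $\gamma\,\mathbb E\|D\bar u-f_D\|^2_{L^2(\rho_D)}$ are at most $\theta^2J(u)$.*

*Proof.* Add to sample $a$ an independent feature $g$ with its label $Y$, which is $f_V(x)$ or $\sqrt\gamma f_D(z)$. Let $\hat J_+(u)$ be the PIKS objective plus $(\langle u,g\rangle-Y)^2/n_a$, and let $u_+$ be its minimizer. Subtracting the two normal equations gives

$$
\hat A(\bar u-u_+)=(\langle u_+,g\rangle-Y)\,g/n_a,
$$

and hence

$$
\langle\bar u,g\rangle-Y=\big(1+\langle g,\hat A^{-1}g\rangle/n_a\big)\big(\langle u_+,g\rangle-Y\big).
$$

The $n_a+1$ residuals of $u_+$ on sample $a$ are exchangeable. Thus

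$$
\mathbb E(\langle\bar u,g\rangle-Y)^2\le\frac{\theta^2n_a}{n_a+1}\,\mathbb E\hat J_+(u_+)\le\frac{\theta^2n_a}{n_a+1}\,\mathbb E\hat J_+(u)\le\theta^2J(u).\qquad∎
$$

### A.3 Finite-sample bounds

**Proof of Theorem 3.1(a).** Fix $a$. We bound each term of (7) after applying $C_a^{1/2}$.

*Bias.* Items 2 and 1 of Lemma A.2 give $\lambda^2\,\mathbb E\|C_a^{1/2}\hat A^{-1}u^*\|^2\le\theta^3\lambda^2\mathcal B^2$.

*Model error.* Apply Lemma A.3 with $f_V=0$, $f_D=\Delta$ and $u=0$. Using the triangle inequality when $a=D$, we get

$$
\mathbb E\|C_a^{1/2}u_\Delta\|^2\le(1+\theta)^2\gamma\eta^2\le4\theta^2\gamma\eta^2.
$$

*Noise.* We have $\mathbb E\|C_a^{1/2}\hat A^{-1}\zeta_b\|^2\le s_bQ_{ab}$, where

$$
Q_{ab}=\mathbb E\operatorname{Tr}(C_a\hat A^{-1}\hat C_b\hat A^{-1}).
$$

Since $\hat C_b\preceq\hat A$, item 1 gives $Q_{ab}\le\theta T_a$. If $b\ne a$, then $\hat C_b$ is fixed under $\mathbb E_a$, so items 2 and 3 also give $Q_{ab}\le\theta^3T_b$.

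Cross terms involving a noise vanish. With $b\ne a$, we conclude that

$$
\mathbb E\|C_a^{1/2}(\hat u-u^*)\|^2\le2\theta^3\lambda^2\mathcal B^2+8\theta^2\gamma\eta^2+\theta s_aT_a+\theta^3s_b\min\{T_V,T_D\}.
$$

This proves (4) and (5). ∎

**Proof of Theorem 3.1(b).** We use two published inequalities.

- By [17, Lemma 3.6], if $\hat C$ is the empirical second moment of $p$ i.i.d. vectors of norm at most $1$, $C=\mathbb E\hat C$, and $\frac9p\log\frac p\delta\le t\le\|C\|$, then $C+t\preceq2(\hat C+t)$ with probability at least $1-\delta$. For $t>\|C\|$ this inequality holds trivially.
- By [18, Theorem 2.1], if $e$ has independent centered $\sigma$-sub-Gaussian coordinates and $M$ is a fixed linear map, then $\|Me\|\le\sigma\|M\|_{\rm HS}(1+\sqrt{2L})$ with probability at least $1-e^{-L}$.

Apply the first inequality to both samples after rescaling. With probability at least $1-2\delta$, we have $C_a\preceq2\hat C_a+\lambda I$ for both $a$, and hence $A\preceq3\hat A$. On this event,

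$$
\lambda\|C_V^{1/2}\hat A^{-1}u^*\|\le3\lambda\mathcal B,\qquad
\operatorname{Tr}(C_V\hat A^{-1}\hat C_b\hat A^{-1})\le\min\big\{3T_V,\ 9\operatorname{Tr}(A^{-1}\hat C_b)\big\}.
$$

The variable $S=\operatorname{Tr}(A^{-1}\hat C_D)$ has mean $T_D$ and is a sum of independent terms in $[0,b_0]$, where $b_0=\gamma\kappa^2/(\lambda m)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{S/b_0}\le e^{2T_D/b_0}$. Hence $S\le2T_D+b_0L$ with probability at least $1-\delta$.

Finally, apply the second inequality to $C_V^{1/2}\hat A^{-1}\zeta_b$, conditionally on the inputs. For each $b$, with probability at least $1-\delta$, its norm is at most

$$
(1+\sqrt{2L})\big[s_b\operatorname{Tr}(C_V\hat A^{-1}\hat C_b\hat A^{-1})\big]^{1/2}.
$$

Since $L\ge1$ and $3\sqrt2(1+\sqrt2)<11$, a union bound and (7) give (6). ∎

### A.4 Learning rates

For $t>1$, each trace in (3) is at most $\kappa^2/t$. Thus (3) holds for all $t>0$ with $K$ replaced by $K'=\max\{K,\kappa^2\}$.

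**Lemma A.4 (Capacity bounds).** *With $t=\lambda/\gamma$,*

$$
\mathcal N_V^2\le K'\lambda^{-\alpha}+K'\min\{2\lambda^{-\bar\alpha},\ t^{1-r}/\lambda\},\qquad\gamma\mathcal N_D^2\le K't^{-\beta}.
$$

*Proof.* The inequality $A\succeq\Sigma_1+\lambda$ gives $\operatorname{Tr}(\Sigma_1A^{-1})\le K'\lambda^{-\alpha}$. The inequality $A\succeq\gamma(\Sigma_D+t)$ gives the bound on $\mathcal N_D$, and also $\operatorname{Tr}(\Sigma_2A^{-1})\le K't^{1-r}/\lambda$.

For the remaining bound, $\operatorname{Tr}(\Sigma_2A^{-1})\le\operatorname{Tr}F$, where $F=\Sigma_2(\Sigma_2+\lambda)^{-1}$ satisfies $F\preceq I$ and $F\preceq\Sigma_2/\lambda$. For any $\tau>0$,

$$
\operatorname{Tr}F=\operatorname{Tr}\big(F\Sigma_D(\Sigma_D+\tau)^{-1}\big)+\tau\operatorname{Tr}\big(F(\Sigma_D+\tau)^{-1}\big)\le K'\big(\tau^{-\beta}+\tau^{1-r}/\lambda\big).
$$

Take $\tau=\lambda^{1/(1+\beta-r)}$. ∎

**Proof of Theorem 3.2(a).** The tuning gives $t=\lambda/\gamma=\max\{h,w\lambda/v\}$. Therefore $\theta\le1+\kappa^2$, $\gamma\eta^2\le\lambda$ and $\gamma w\le v$. Also $\lambda^2\mathcal B^2\le\lambda R^2$. By (4) and Lemma A.4,

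$$
\mathbb E\,\mathcal E_V\lesssim\lambda+v\mathcal N_V^2\lesssim\lambda+v\lambda^{-\alpha}+\min\Big\{v\lambda^{-\bar\alpha},\ \frac{vh^{1-r}}\lambda+\frac{v^rw^{1-r}}{\lambda^r}\Big\}.
$$

Since $\lambda\ge v^{1/(1+\alpha)}$, we have $v\lambda^{-\alpha}\le\lambda$. Moreover, $\lambda$ exceeds one of the two entries of the minimum defining $\Psi_V$, and the corresponding entry above is at most $2\lambda$. This proves the bound in expectation.

Multiplying $\lambda$ by the stated logarithmic factor, with $\gamma$ unchanged, ensures the conditions of Theorem 3.1(b) and decreases $\mathcal N_V$. The first entry of the minimum in (6) then gives the high-probability claim. ∎

**Proof of the upper bounds in Theorem 3.3.** All three fits have $\theta\le1+\kappa^2$. We already know that $\mathbb E\,\mathcal E_V(\hat u_V)\lesssim\Psi_V$. For $\hat u_D$ we have $\lambda=1$, so $\mathcal M^2\le\kappa^2$. Then (5) and Lemma A.4 give

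$$
\mathbb E\,\mathcal E_D(\hat u_D)\lesssim\Psi_D+\eta^2+w\Psi_D^{-\beta}\lesssim\Psi_D.
$$

Condition on the first halves, and apply Lemma A.3 with $f_V=\hat u_V$, $f_D=D\hat u_D$ and $u=u^*$. For the parameters of the refit,

$$
\mathbb EJ(u^*)\le\mathbb E\,\mathcal E_V(\hat u_V)+\frac{\Psi_V}{\Psi_D}\,\mathbb E\,\mathcal E_D(\hat u_D)+\Psi_VR^2\lesssim\Psi_V.
$$

Hence $\mathbb E\|\tilde u-\hat u_V\|^2_{L^2(\rho)}\lesssim\Psi_V$ and $\mathbb E\|D\tilde u-D\hat u_D\|^2_{L^2(\rho_D)}\lesssim\Psi_D$. The triangle inequality completes the proof. ∎

### A.5 Lower bounds

**The kernel.** Choose a locally finite family of disjoint closed balls in $\mathcal X$, with centers $o,p_1,q_1,p_2,q_2,\dots$. Choose $\nu$ with $|\nu|=s$ and $c_\nu\ne0$, and let $P(x)=x^\nu/(c_\nu\nu!)$. At the origin, the pair $(f,Df)$ equals $(0,1)$ for $f=P$. It equals $(1,0)$ for $f=1-c_0P$, where $c_0$ is the zeroth-order coefficient of $D$.

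Translating these polynomials and multiplying them by cutoffs gives smooth functions $\psi_\ell$, supported in the balls around $p_\ell$ and $q_\ell$, with

$$
\psi_\ell(p_\ell)=1,\quad D\psi_\ell(p_\ell)=0,\qquad\psi_\ell(q_\ell)=0,\quad D\psi_\ell(q_\ell)=1.
$$

The kernel $k(x,x')=\sum_\ell\psi_\ell(x)\psi_\ell(x')$ is $C^\infty$, and $(\psi_\ell)$ is an orthonormal basis of its RKHS. At every center, $\phi$ and $D\phi$ have norm at most $1$.

**The input distributions.** A *block* is a triple of real numbers $(N,\mu,\tau)$ with $N\ge1$ and $\mu,\tau\in[0,1]$. It has type 1 if $\tau=0$, and type 2 otherwise.

Consider a finite or countable list of blocks whose total mass $\sum N(\mu+\tau)$ is at most $1$. Assign to each block its own set of $\lfloor N\rfloor$ indices. For each such index $\ell$, put mass $\mu$ at $p_\ell$ and mass $\tau$ at $q_\ell$. Put the remaining mass at $o$. This defines $\rho=\rho_D$.

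On each block, $\Sigma\psi_\ell=\mu\psi_\ell$ and $\Sigma_D\psi_\ell=\tau\psi_\ell$. Let $\Sigma_i$ be the part of $\Sigma$ on the blocks of type $i$. Since $x+t\ge x^{1-a}t^a$ for $a\in[0,1]$, condition (3) holds with $K=1$ whenever

$$
\sum_{\text{type 1}}N\mu^\alpha\le1,\qquad\sum_{\text{type 2}}N\mu\tau^{r-1}\le1,\qquad\sum_{\text{type 2}}N\tau^\beta\le1. \tag{8}
$$

Call a block *feasible* if it satisfies (8) by itself. A feasible block has $N\mu\le1$ and $N\tau\le1$. Call a block *hard* if

$$
\mu\le\max\{1/n,\,Nv\}\qquad\text{and}\qquad\tau\le\max\{h,\,Nw\}. \tag{9}
$$

Decreasing $\mu$, $\tau$, $n$ or $m$ preserves hardness.

**The noise.** Let the noises be $\sigma_V$ and $\sigma_D$ times independent variables with density $f_0(x)=\cos^2(\pi x/2)\mathbf 1_{[-1,1]}(x)$. The function $\sqrt{f_0}$ belongs to $H^1(\mathbb R)$, and $\|(\sqrt{f_0})'\|_2^2=\pi^2/4$. The Hellinger affinity of $f_0$ and its translate by $a$ therefore satisfies

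$$
1-\int\sqrt{f_0(x)f_0(x-a)}\,dx\le\min\{1,\pi^2a^2/8\}\le\min\{1,2a^2\}. \tag{10}
$$

**Lemma A.5 (Risk on a hard block).** *Suppose a list has total mass at most $1$, satisfies (8), and contains a hard block with $\mu,\tau\le1/2$. Over the problems in $\mathcal P$ with this kernel, this input distribution and outputs bounded by $2$, every estimator has $\sup\mathbb E\,\mathcal E_V\ge c\mu$ and $\sup\mathbb E\,\mathcal E_D\ge c\tau$, where $c=e^{-16}/16$.*

*Proof.* For $\omega\in\{0,1\}^{\lfloor N\rfloor}$, let $u_\omega=N^{-1/2}\sum_\ell\omega_\ell\psi_\ell$, where the sum is over the block. Then $\|u_\omega\|\le1$. If $\tau\le\eta^2$, take $\Delta=-Du_\omega$, whose squared norm is at most $\tau$. Otherwise take $\Delta=0$. These problems belong to $\mathcal P$, and their outputs are bounded by $2$.

Let $\omega$ and $\omega'$ differ only at $\ell$. The laws of a value observation differ only when $x=p_\ell$. By (10), their affinity is at least $1-b$, where $b=\mu\min\{1,2/(N\sigma_V^2)\}$. We have $b\le1/2$, and $nb\le2$ by (9). The value samples therefore have affinity at least $(1-b)^n\ge e^{-4}$.

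If $\tau\le\eta^2$, the differential samples have the same law. Otherwise $\tau\le\max\{1/m,Nw\}$, and the same calculation gives affinity at least $e^{-4}$, with the minimum read as $1$ when $\sigma_D=0$. By Le Cam's inequality, the laws of the full data satisfy

$$
\int\min\{dP_\omega,dP_{\omega'}\}\ge\tfrac12e^{-16}.
$$

For every real $S$, we have $S^2+(S-N^{-1/2})^2\ge1/(2N)$. Pairing each $\omega$ with its neighbor at $\ell$, the average over $\omega$ of $\mathbb E_\omega(\hat u(p_\ell)-u_\omega(p_\ell))^2$ is thus at least $e^{-16}/(8N)$. Multiply by $\mu$ and sum over the $\lfloor N\rfloor\ge N/2$ indices to get the bound on $\mathcal E_V$. The same argument applied to $D\hat u(q_\ell)$ gives the bound on $\mathcal E_D$. ∎

**Proof of the lower bounds in Theorems 3.2 and 3.3.** If $(N,\mu,\tau)$ is feasible and hard, so is $(N,\mu/4,\tau/4)$, and the latter has mass at most $1/2$. By Lemma A.5, it suffices to find a feasible hard block for each term of $\Psi_V$ and $\Psi_D$.

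*Step 1: the first two terms of $\Psi_V$.* The blocks $(1,1/n,0)$ and $(v^{-\alpha/(1+\alpha)},v^{1/(1+\alpha)},0)$ are feasible and hard.

*Step 2: the terms of $\Psi_D$.* The block $(1,0,h)$ is feasible and hard. If $w>0$, so is $(w^{-\beta/(1+\beta)},0,w^{1/(1+\beta)})$.

*Step 3: the last term of $\Psi_V$.* This term is at most $2\mu$, where

$$
\mu=\min\Big\{v^{\frac1{1+\bar\alpha}},\ \max\big\{(vh^{1-r})^{\frac12},\,(v^rw^{1-r})^{\frac1{1+r}}\big\}\Big\}.
$$

If $\mu\le v$, Step 1 suffices. Otherwise take

$$
N=\mu/v,\qquad\tau=\min\big\{N^{-1/\beta},\ \max\{h,Nw\}\big\}.
$$

This block is hard and has $N\tau^\beta\le1$. It remains to check that $N\mu\le\tau^{1-r}$.

First, $\mu^{1+\bar\alpha}\le v$ is equivalent to $\mu\le N^{-1/\bar\alpha}$, that is, to $N\mu\le N^{-(1-r)/\beta}$. Second, either $\mu^2\le vh^{1-r}$ or $\mu^{1+r}\le v^rw^{1-r}$. These two inequalities are equivalent to $N\mu\le h^{1-r}$ and $N\mu\le(Nw)^{1-r}$, respectively. Hence the block is feasible. This proves both minimax lower bounds and part (b).

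*Step 4: one distribution for all sample sizes.* For each pair $(n,m)=(2^i,2^j)$ with $i,j\ge0$, take the at most five blocks of Steps 1–3. Give each the weight $W=c_1(1+i+j)^{-3}$, where $c_1>0$ is chosen so that all the weights sum to at most $1/4$.

Suppose first that $\alpha>0$. Replace each block by

$$
(N,\,W^{1/\alpha}\mu,\,0)\quad\text{for type 1},\qquad(N,\,W^{1+1/\beta}\mu,\,W^{1/\beta}\tau)\quad\text{for type 2}.
$$

Each new block contributes at most $W$ to each sum in (8), and at most $2W$ to the mass. The whole list therefore defines one admissible distribution.

Given $n$ and $m$, round both up to powers of two. The corresponding blocks are hard for $(n,m)$, and the rounding changes $\Psi_V$ and $\Psi_D$ by a factor of at most $2$. Lemma A.5 then gives both lower bounds, up to a fixed power of $W$, and $W$ is at least a constant times $\log^{-3}(2+n+m)$.

If $\alpha=0$, use the single block $(1,1/4,0)$ in place of all the type 1 blocks. On this block, compare the targets $0$ and $\sqrt v\,\psi_\ell$, with $\Delta=0$. The differential samples have the same law, and by (10) each value observation has affinity at least $1-1/(2n)$. The two-point argument of Lemma A.5 gives a prediction risk of at least a constant times $v$. For fixed $\sigma_V$, this covers the first two terms of $\Psi_V$. This proves part (c). ∎

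### A.6 A single fit in the physically consistent norm

**Proof of Theorem 3.4.** Here $v=1/n$ and $w=1/m$.

*Step 1: upper bound.* Take $\lambda=\Phi$ and $\gamma=m\Phi^2$. Since $\max\{1/n,m^{-1/2}\}\le\Phi\le3$, we have $\gamma\ge1$ and $\theta\le1+3\kappa^2$. Lemma A.4, with $t=1/(m\Phi)$, gives

$$
v\mathcal N_V^2\lesssim\frac{\Phi^{-\alpha}}n+\frac{\Phi^{r-2}}{nm^{1-r}}\le2\Phi.
$$

Both $\gamma w\mathcal N_V^2$ and $\gamma w\mathcal N_D^2$ are at most $\gamma\kappa^2/(m\lambda)=\kappa^2\Phi$. Substituting in (4) and (5) gives the upper bound.

*Step 2: a problem with three blocks.* The first two terms of $\Phi$ are lower bounds for every estimator, by Section A.5. Let $\epsilon=(nm^{1-r})^{-1/(3-r)}\le1$. We may assume that $\epsilon\ge\max\{1/n,m^{-1/2}\}$. Then $m\epsilon\ge1$, and

$$
n/m\le n\epsilon^2=(m\epsilon)^{r-1}\le1.
$$

Put $\mu=\epsilon/4$ and $\tau=1/(4m\epsilon)$, and use the blocks

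$$
(1,\mu,0),\qquad(m\epsilon,0,\tau),\qquad(n\epsilon,\mu,\tau).
$$

Their total mass is at most $1$. The three sums in (8) equal $\mu^\alpha$, $4^{-r}$ and $(1+n/m)/4$, so (8) holds. Let $u^*$ be the basis function of the first block. Use the noise of Section A.5, and denote its variance by $\sigma_0^2>0$.

*Step 3: PIKS on this problem.* For an index $\ell$, let $\hat\mu_\ell$ be the fraction of value inputs at $p_\ell$, and let $\hat\tau_\ell$ be the fraction of differential inputs at $q_\ell$. The operator $\hat A$ is diagonal. Given the inputs, the $\ell$-th coefficient of PIKS has bias and variance

$$
-\frac{\lambda\langle u^*,\psi_\ell\rangle}{\hat\mu_\ell+\gamma\hat\tau_\ell+\lambda}
\qquad\text{and}\qquad
\sigma_0^2\,\frac{\hat\mu_\ell/n+\gamma^2\hat\tau_\ell/m}{(\hat\mu_\ell+\gamma\hat\tau_\ell+\lambda)^2}.
$$

A binomial variable $Z$ with mean at least $1/4$ satisfies $\mathbb P(Z\ge\mathbb EZ/2)\ge1/20$, by the Paley–Zygmund inequality. By Markov's inequality, it therefore lies in $[\mathbb EZ/2,\,40\,\mathbb EZ]$ with probability at least $1/40$.

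Here $n\mu\ge1/4$ and $m\tau\ge1/4$, and the two samples are independent. So for each $\ell$, with probability at least $1/1600$, both $\hat\mu_\ell$ and $\hat\tau_\ell$ lie between $1/2$ and $40$ times their means. We restrict the expected error of coordinate $\ell$ to this event, and distinguish three cases.

- If $\lambda\ge\mu$, the bias on the first block is at least $1/41$ in absolute value. Hence $\mathbb E\,\mathcal E_V\gtrsim\mu\asymp\epsilon$.
- If $\lambda\le\gamma\tau$, each coefficient in the second block has variance $\gtrsim1/(m\tau)$. Hence $\mathbb E\,\mathcal E_D\gtrsim\lfloor m\epsilon\rfloor/m\asymp\epsilon$.
- If $\gamma\tau<\lambda<\mu$, each coefficient in the third block has variance $\gtrsim1/(n\mu)$. Hence $\mathbb E\,\mathcal E_V\gtrsim\lfloor n\epsilon\rfloor/n\asymp\epsilon$.

These cases cover all $(\lambda,\gamma)$, which proves the lower bound.

*Step 4: comparison of exponents.* Let $r<1$ and $m=n^\vartheta$. Then $\epsilon=n^{-a}$, where $a=(1+\vartheta(1-r))/(3-r)$. Direct calculation gives

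$$
a<\frac\vartheta2\iff\vartheta>\frac2{1+r},\qquad
a<\frac1{1+\alpha}\iff\vartheta<\frac{2-r-\alpha}{(1+\alpha)(1-r)},\qquad
a<\frac{r+\vartheta(1-r)}{1+r}\iff\vartheta>\frac12.
$$

On the stated interval, $\epsilon$ is therefore polynomially larger than $\Psi_V+\Psi_D$. The interval is nonempty because

$$
(1+r)(2-r-\alpha)-2(1+\alpha)(1-r)=(r-\alpha)(3-r)>0.\qquad∎
$$

### A.7 Adaptation to the vector-valued case

Let $D=(D_1,\dots,D_p)$, with squared Euclidean loss. Assume that $\sum_\ell\|D_\ell\phi(z)\|^2\le\kappa^2$ almost surely, and that the conditional covariance of $\xi_j$ is at most $\sigma_D^2I_p$.

Replace the differential feature $g$ by the map $G:\mathbb R^p\to\mathcal H$ with columns $\sqrt\gamma D_\ell\phi(z)$, and replace $g\otimes g$ by $GG^*$. Lemma A.1 has no rank restriction. In Lemmas A.2 and A.3, the scalar factor becomes the matrix $M=I_p+G^*\hat A^{-1}G/m$, which has norm at most $\theta$. The two identities used there become

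$$
\hat A^{-1}G=\hat A_+^{-1}GM,\qquad G^*\bar u-Y=M(G^*u_+-Y).
$$

All other steps are unchanged, so every upper bound in expectation holds for vector-valued operators. ∎
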